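# Parallel Linear Programming in Fixed Treedepth Almost Surely in $O(\log^* n)$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call two variables of a linear program adjacent if they occur in a common constraint. If this graph has bounded treedepth, then a system of $n$ inequalities, in any number of variables, can be solved on a probabilistic CRCW PRAM with unit-cost real arithmetic almost surely in $O(\log^* n)$ time and $O(n)$ work. An objective with a bounded number of terms can be minimized within the same bounds. The answer is always correct. With $n^{1+\epsilon}$ processors, the time is almost surely constant. We also prove lower bounds for error-free algorithms that handle reals by arithmetic and sign tests. It follows that, with $O(n)$ processors, feasibility over any subgraph-closed class of graphs takes time $O(1)$, $\Theta(\log^* n)$ or $\Omega(\log n)$, and that the first case occurs only in fixed dimension.

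## 1. Introduction

A linear program with $n$ constraints and a fixed number of variables can be solved in linear time [15]. Alon and Megiddo [1] proved that $O(n)$ processors solve it almost surely in constant time. General linear programming, on the other hand, is P-complete [9]. It is natural to ask which linear programs admit algorithms nearly as fast as that of [1]. Here we answer this question in terms of the pattern in which the variables occur.

The *graph* of a system of inequalities has a vertex for each variable, and an edge between any two variables that share a constraint. An *elimination forest* is a rooted forest on the variables in which the two ends of every edge are an ancestor and a descendant. The least height of such a forest, counted in vertices, is the *treedepth*.

Bounded treedepth permits as many as $n$ variables. One example is a multistage program with a fixed number of stages, a fixed number of variables per node, and an arbitrarily wide scenario tree. Another is finding the smallest axis-parallel cube that meets each of many polyhedra in $R^d$, given by their inequalities. The best previous bound we know is due to Cslovjecsek, Eisenbrand, Pilipczuk, Venzin and Weismantel [8], building on [7]. For treedepth $k$ they obtain $\log^{2^{O(k)}} n$ time with a linear number of processors. Their algorithm is deterministic and allows any objective. For bounded treewidth there is a sequential nearly linear algorithm, whose running time depends on the accuracy [10].

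Following [1], we use *almost surely* to mean with probability at least $1-e^{-n^\epsilon}$, for some $\epsilon>0$ and all large $n$. For bounded treedepth we obtain $O(\log^* n)$ time and linear work almost surely. We then show that $O(n)$ processors need $\Omega(\log^* n)$ time even when the graph has no edges, and that any number of processors need $\Omega(\log n)$ time when it is a path. These results place every subgraph-closed class in one of three cases (Theorem 4.6).

Our algorithm decides feasibility, finds a solution, and minimizes an objective with a bounded number of terms. This includes worst-case objectives, since one more variable can bound the costs of all scenarios. It does not include a sum over all scenarios, for which $\Omega(\log n)$ time is necessary already at treedepth two. The lower bounds concern machines that cannot round reals.

The algorithm descends from Clarkson's [6], which solves a sample and adds the violated constraints. The usual bound on the number of violated constraints is proportional to the number of variables, so it is useless here. We instead cut the forest at a random frontier and regard each subtree below it as one constraint. The use of such implicit constraints is close to Chan's sequential technique [5]. Ghouse and Goodrich [12] earlier ran many copies of the algorithm of [1] in place, giving extra processors to the unlucky ones. The $\log^* n$ lower bound combines Valiant's adversary [19] with the random adversary method that MacKenzie [14] developed for load balancing. For a graph without edges, the problem amounts to finding many maxima, for which an $O(\log^* n)$ bound is given in [4].

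Section 2 fixes the model and the form of the output. Section 3 contains the algorithm and its analysis, and Section 4 the lower bounds. The standard tools are stated in the Appendix.

## 2. Preliminaries

### 2.1 The model

We use a CRCW PRAM in which the lowest-numbered processor wins a write conflict. The memory has polynomial size and is initially zero. A cell or register holds a real or an integer of $O(\log n)$ bits. In one step a processor reads a cell, writes a cell, or performs one operation. The integer operations are arithmetic, shifts, $\lfloor\log\cdot\rfloor$ and drawing a random integer. The real operations are $+,-,\times,\div$ and testing a sign. Logarithms are to base 2.

The input is an unordered list of $n$ constraints, each given by its nonzero coefficients and its right-hand side. Variables are named by integers of size $O(n)$. In Sections 2 and 3, constants may depend on the treedepth.

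### 2.2 The elimination forest

A graph of treedepth $\tau$ has no path with $2^\tau$ vertices. Conversely, a depth-first search forest is an elimination forest, so a graph without long paths has small treedepth [17]. It is known that such a forest can be found in constant time with polynomially many processors [2]. We need a linear number.

**Proposition 2.1.** *For fixed $k$, if the graph has no path with more than $k$ vertices, then $O(n)$ processors find an elimination forest of height at most $k$ deterministically in constant time.*

*Proof:* We first find the connected components. Begin with singleton clusters. In a phase, each cluster with an outgoing edge points to one neighboring cluster. The clusters are disjoint and connected, so a chain of pointers visits at most $k$ distinct clusters. By following $2k$ pointers, a cluster reaches a cycle and traverses it. It then adopts the least name on that cycle.

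In a cluster formed by a merge in phase $t$, every vertex begins a path with at least $t$ edges. Indeed, walk inside the old cluster of the vertex to the edge chosen by that cluster, cross this edge, and apply induction in the old cluster on the other side. Hence no merge occurs in phase $k$.

Now choose a root in each component and delete it. Every new component has a vertex adjacent to the vertex just deleted from its old component. Make one such vertex a child of the deleted one, delete it in turn, and repeat. This yields an elimination forest. Its branches are paths of the graph, so $k$ repetitions suffice. ∎

### 2.3 A canonical form of the output

From now on, a *system* is a set $H$ of constraints together with an elimination tree. Subsets of $H$ inherit the tree. The root has depth 0.

The variables of a constraint lie on one branch. We regard the constraint as an additional *leaf*, hanging below its deepest variable, and do not count these leaves in the height. A *node* is a variable or such a leaf. Let $H_v$ be the set of constraints at or below the node $v$. When values are substituted for the proper ancestors of $v$, the set $H_v$ becomes a system with root $v$. If $v$ is a leaf, this system has height 0 and is simply true or false.

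If $H$ is feasible, the possible values of its root form a closed interval. Let $\xi(H)$ be the point of this interval nearest to 0. The *canonical solution* of $H$ gives the root the value $\xi(H)$, and then solves the systems $H_v$ of the children of the root canonically. In particular, unconstrained variables get the value 0.

**Proposition 2.2.** *Suppose the forest has height at most $k$, and $\boldsymbol c$ has at most $k$ nonzero entries. Then minimizing $\boldsymbol c\cdot\boldsymbol x$ subject to $A\boldsymbol x\ge\boldsymbol b$ reduces in constant time to two computations of canonical solutions at height at most $2k+1$.*

*Proof:* First find a feasible point $\boldsymbol x^0$, if there is one. Then consider

$$A\boldsymbol z\ge s(\boldsymbol b-A\boldsymbol x^0),\qquad \boldsymbol c\cdot\boldsymbol z=-1,\qquad s\ge0 .$$

Make $s$ the root, put the variables of the objective in a chain below it, and hang the rest of the forest below the chain. A solution with $s>0$ corresponds to the feasible point $\boldsymbol x^0+\boldsymbol z/s$, of value $\boldsymbol c\cdot\boldsymbol x^0-1/s$. A solution with $s=0$ is a direction of unboundedness. So if the new system is infeasible, then $\boldsymbol x^0$ is optimal. Otherwise its canonical solution minimizes $s$ and gives the answer. ∎

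### 2.4 The basic property

**Proposition 2.3.** *Suppose $H_v$ has $m$ constraints and height at most $t$. The values of the proper ancestors of $v$ for which $H_v$ is feasible are described by at most $m^{2^t}$ linear inequalities. Each is a nonnegative combination of at most $2^t$ constraints.*

*Proof:* This is trivial for a leaf. The systems of different children of $v$ share only $v$ and its ancestors. By induction, they are simultaneously feasible exactly when some $E\le m^{2^{t-1}}$ inequalities in these variables hold. Fourier–Motzkin elimination of $v$ leaves at most $E^2$ inequalities, each combining at most two of the former. ∎

**Corollary 2.4.** *Let $H$ be feasible and of height at most $k$. If $W\subseteq W'\subseteq H$, then $\xi(W)$ lies between $0$ and $\xi(W')$. Moreover, there is a set $Z\subseteq H$ with $|Z|\le2^{k-1}$ and $\xi(Z)=\xi(H)$.*

*Proof:* The first claim holds because the interval of $W$ contains that of $W'$. For the second, take $Z=\emptyset$ if $\xi(H)=0$. Otherwise $\xi(H)$ is an endpoint of the interval of $H$. It is therefore given by one of the inequalities that Proposition 2.3 supplies for the children of the root. Let $Z$ consist of the constraints combined in this inequality. ∎

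Thus the value of the root has a short explanation, although the entire solution need not have one.

## 3. The algorithm

The algorithm determines the value of the root first. It does so by solving a constant number of much smaller systems of the same height, and testing their solutions with the algorithm for smaller height. Put

$$g=2^k,\qquad h=2^{k-1}+1,\qquad \beta=3g^2,\qquad J=64k\beta .$$

### 3.1 The recursion

The procedure $\mathrm{SOLVE}_k(H)$ takes a system of height at most $k$. It returns the canonical solution or reports infeasibility. For $k=0$ it evaluates one constraint.

For $k\ge1$ it begins with a crude estimate of $|H|$, in the manner of [11]. Each constraint independently draws a *level* $L\in\{0,\dots,\lceil\log n\rceil\}$, with $\mathrm{prob}\{L\ge\ell\}=2^{-\ell}$ throughout this range. By two concurrent writes, the constraints select a level $\ell$ such that $\ell$ was drawn in $H$ and $\ell+1$ was not. They set

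$$r=2^{\lceil 2(\ell+2)/J\rceil}$$

and call $\mathrm{SOLVE}_k(H,r,J)$.

The procedure $\mathrm{SOLVE}_k(H,r,t)$ is intended for $|H|\le r^t$, but it is correct for any $H$. It has two parts.

(i) Compute a number $\hat x$ which equals $\xi(H)$ if $H$ is feasible. If $t=8k$, then $H$ is called a *base problem*, and $\hat x$ is found as in Section 3.2. If $t>8k$, it is found as in Section 3.3.

(ii) Substitute $\hat x$ for the root, and call $\mathrm{SOLVE}_{k-1}(H_v)$ for all children $v$ of the root. If all are feasible, return the combined solution. Otherwise report infeasibility.

Every call is executed in lockstep on a *batch* of systems occupying disjoint subtrees. The first batch consists of the trees of the forest. The number of batch calls depends only on $k$. Each constraint stays with its own processor, which knows the ancestors of the constraint and communicates through cells named after them. Apart from the base problems, the entire algorithm therefore takes constant time on $O(n)$ processors.

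### 3.2 The base problems

**Proposition 3.1.** *For every constant $K$ there is a procedure, using $O(\log^* n)$ time and $O(n)$ work, which either computes $\hat x$ for all base problems of a batch or reports failure. If their sizes satisfy $\sum s_i^\beta\le Kn$, it succeeds almost surely.*

*Proof:* Suppose a base problem is stored in an array of length $\lambda$, possibly with gaps. One processor computes $\xi(Z)$ for a tuple $Z$ of $2^{k-1}$ cells in constant time. Give infeasible tuples the value 0. By Corollary 2.4, we may take for $\hat x$ the value of largest modulus. With $\lambda^g$ processors it is found in constant time, by comparing all pairs of tuples.

To obtain such arrays, semisort the constraints by their roots (Proposition 5.2). A problem of size $s$ now lies in an interval of some length $I$, whose ends are found by priority writes. These lengths sum to $O(n)$.

We shorten the interval by modular hashing, as in [18]. Choose a power of two $Q$ with $I\le Q^g=O(I)$. Give each of the $s$ constraints $Q$ processors, which makes $sQ=O(s^2+I)$ in all. For every $q\le Q$, test whether the $s$ positions are distinct modulo $q$.

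If some $q$ passes, we have an array with $\lambda\le Q$. If none passes, then $\mathrm{lcm}(1,\dots,Q)$ divides the product of the differences of the positions. Since $\mathrm{lcm}(1,\dots,Q)\ge2^{Q-1}$ (see [16]),

$$Q-1\le s^2\log I\le gs^2\log Q .$$

Hence $Q=O(s^3)$ and $I=O(s^{3g})$, and we keep the interval itself as the array.

In both cases $\lambda^g=O(I+s^\beta)$. Under the hypothesis, the total demand for processors is $O(n)$, and Proposition 5.2 supplies them. We can check in constant time that every constraint was placed and every request was met. If not, we report failure. ∎

After a failure, the whole algorithm is restarted. Until Theorem 3.6 we analyze an ideal run, in which all base problems are solved. The actual run agrees with it up to the first failure.

### 3.3 The iteration

We now describe part (i) for $t>8k$.

**Cutting the tree**

Draw independent samples $S_1,\dots,S_{2k}\subseteq H$, where $S_i$ contains each constraint independently with probability

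$$p_i=r^{4i-t}.$$

The root is *open*. A variable $v$ of depth $j\ge1$ is open if its parent is open and $H_v$ meets $S_{2j}$. Leaves are never open.

If a node $v$ is not open but its parent is, we call $H_v$ a *block*, of the same depth as $v$. The blocks partition $H$, and different blocks share only open variables. Given values for the open variables, a block is *violated* if it is infeasible after their substitution.

**Adding violated blocks**

Initially, the *working set* $W$ is the union, over all $j$, of the blocks of depth $j$ that meet $S_{2j-1}$. The following is repeated $h$ times.

1. Call $\mathrm{SOLVE}_k(W,r,t-1)$. If $W$ is infeasible, so is $H$, and we stop. Otherwise let $\boldsymbol y$ be the solution.
2. Give the open variables their values in $\boldsymbol y$, and apply $\mathrm{SOLVE}_{k-1}$ to all blocks. Add the violated blocks to $W$.

The number $\hat x$ is the value of the root in the last $\boldsymbol y$.

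**Proposition 3.2.** *For all random choices, the procedures return the canonical solution of a feasible system, and report infeasibility otherwise.*

*Proof:* We use induction on $k$ and then on $t$. Part (ii) rejects an infeasible system whatever $\hat x$ is. It remains to show that $\hat x=\xi(H)$ for feasible $H$ and $t>8k$.

Take $Z$ from Corollary 2.4. A block inside $W$ is never violated. Since $h>|Z|$, there is an iteration in which no block meeting $Z$ is violated. In that iteration, the values of the open variables extend to a solution of $Z$, because each block can be completed separately. Hence $\xi(W)$ belongs to the interval of $Z$, and

$$|\xi(W)|\ge|\xi(Z)|=|\xi(H)| .$$

By Corollary 2.4, $\xi(W)=\xi(H)$, and this remains true as $W$ grows. ∎

### 3.4 Probabilistic analysis

**The size of the working set**

The sample $S_{2j-1}$ is much larger than the number of open variables at depth $j-1$, which makes violations rare. It is much smaller than $S_{2j}$, which makes the sampled blocks a small part of $H$.

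**Proposition 3.3.** *If $|H|\le r^t$, then with probability $1-O(e^{-r})$ we have $|W|\le r^{t-1}$ throughout the iteration.*

*Proof:* We may assume that $r\ge2k(h+1)$. Consider three events.

(a) $|S_i|\le2r^{4i}$ for every $i$.

(b) Every block of depth $j$ has at most $r^2/p_{2j}$ constraints.

(c) Let $v$ be an open variable of depth $j-1$, and give any values to $v$ and its ancestors. If the violated blocks at the children of $v$ contain at least $r^2/p_{2j-1}$ constraints in all, then one of them meets $S_{2j-1}$.

By Proposition 5.1, (a) fails with probability at most $2ke^{-r^4/3}$.

A fixed set of at least $r^2/p_i$ constraints misses $S_i$ with probability at most $e^{-r^2}$. For (b), apply this to the at most $kr^t$ nonempty sets $H_v$ of variables $v$. A leaf satisfies (b) automatically.

For (c), condition on the even-numbered samples, which determine the blocks. By Proposition 2.3, the set of violated blocks at the children of $v$ is determined by the signs of at most $r^{tg}$ affine functions of at most $k$ variables. These have $O(r^{tgk})$ sign patterns. So (b) and (c) fail with probability at most $r^{O(1)}e^{-r^2}$.

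Assume that all three events hold. The initial blocks of depth $j$ contain at most

$$|S_{2j-1}|\cdot\frac{r^2}{p_{2j}}\le2r^{8j-4}\cdot r^{t+2-8j}=2r^{t-2}$$

constraints. There are at most $2r^{8j-8}$ open variables of depth $j-1$: one for $j=1$, and at most $|S_{2j-2}|$ otherwise. The initial blocks are never violated. So by (c), the blocks of depth $j$ added in one iteration contain at most

$$2r^{8j-8}\cdot r^{t+6-8j}=2r^{t-2}$$

constraints. Altogether, $|W|\le2k(h+1)r^{t-2}\le r^{t-1}$. ∎

**Successful calls**

Consider a call $\mathrm{SOLVE}_k(H)$. A base problem *belongs* to it if it is reached from $\mathrm{SOLVE}_k(H,r,J)$ through working sets alone. Such a base problem is a subset of $H$. The call is *successful* if all base problems belonging to it have at most $r^{8k}$ constraints.

**Proposition 3.4.** *A call with $|H|=m$ is unsuccessful with probability $O(e^{-m^{1/J}})$. Given a batch, these events are independent for its different systems.*

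*Proof:* If $r^J<m$, then $2^{\ell+2}<\sqrt m$, and the level $\ell+1$ was not drawn. There are at most $\log m$ such values of $\ell$. For each of them, a constraint draws $\ell+1$ with probability $2^{-\ell-2}>m^{-1/2}$. So $r^J<m$ has probability at most $e^{-\sqrt m}\log m$.

If $r^J\ge m$, apply Proposition 3.3 in turn to the constantly many calls with $t=J,\dots,8k+1$. Some working set is too large with probability $O(e^{-r})$, and $r\ge m^{1/J}$.

By Proposition 3.2, the answers of the calls to $\mathrm{SOLVE}_{k-1}$ do not depend on their random choices. Success therefore depends only on the levels and samples drawn for $H$ and its working sets, which proves independence. ∎

Small systems are not successful almost surely, and many of them may be unsuccessful. The next proposition shows that we can afford them.

**Proposition 3.5.** *There is a constant $K$ such that almost surely every batch of base problems satisfies $\sum s_i^\beta\le Kn$.*

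*Proof:* There are constantly many batches, so consider one. Its base problems belong to distinct calls $\mathrm{SOLVE}_k(H_i)$ of a single earlier batch, where $k$ and $\beta$ refer to that batch. Condition on the systems $H_i$, and put $m_i=|H_i|$.

If the $i$-th call is successful and selected the level $\ell$, then by the choice of $J$,

$$s_i^\beta\le r^{8k\beta}=O(2^{\ell/4}).$$

The level $\ell$ was drawn by a constraint of $H_i$. Hence the successful calls contribute at most a constant times $\sum2^{L/4}$, summed over all constraints in the batch. These terms are independent, have bounded means, and are at most $2n^{1/4}$. By Proposition 5.1, their sum is almost surely $O(n)$.

By Proposition 3.4, almost surely all calls with $m_i^\beta>n^{1/4}$ are successful. For each remaining call, let $X_i=m_i^\beta$ if it is unsuccessful, and $X_i=0$ otherwise. The $X_i$ are independent, at most $n^{1/4}$, and have means $O(m_i^\beta e^{-m_i^{1/J}})=O(1)$. Their sum, too, is almost surely $O(n)$. ∎

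By Propositions 3.1 and 3.5, almost surely no restart is needed. Together with Propositions 2.1, 2.2 and 3.2, this gives our main upper bound.

**Theorem 3.6.** *Fix bounds on the treedepth and on the number of nonzero coefficients of the objective. Then a linear program with $n$ constraints, in any number of variables, can be solved with $O(n/\log^* n)$ processors almost surely in $O(\log^* n)$ time. The algorithm finds an optimal solution, or determines that the program is infeasible or unbounded, and it never errs. In particular, its sequential running time is almost surely $O(n)$.*

**A constant-time version**

**Theorem 3.7.** *For every fixed $\epsilon>0$, the same problems can be solved without error by $O(n^{1+\epsilon})$ processors almost surely in constant time.*

*Proof:* Use the same large constant $J$ in all calls, and let $r$ always be the least power of two with $r^J\ge n$. By Proposition 3.3, almost surely every base problem has size $s\le r^{8k}$. Put $Q=r^{16k}\lceil\log n\rceil+2$. Since $\mathrm{lcm}(1,\dots,Q)>n^{s^2}$, the input positions of the constraints of such a problem are distinct modulo some $q\le Q$.

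Reserve $Q^g$ processors for each constraint and each variable. The base problems are then solved as in Proposition 3.1, without semisorting or allocation, and we restart if no modulus passes. For large $J$ we have $Q^g=O(n^\epsilon)$. ∎

## 4. Lower bounds

Call an algorithm *sound* if it never declares an infeasible system feasible. Error-free algorithms are sound. An algorithm that outputs a feasible point with some probability can also be made sound, by checking the point. On the inputs below this takes constant time.

We regard a real held by the machine as a formal rational expression in the input numbers. Within $T$ steps, such an expression involves at most $2^T$ of them. Once the discrete part of the input is fixed, only finitely many expressions can arise in $T$ steps, over all random choices and all outcomes of tests.

### 4.1 Paths

**Proposition 4.1.** *For every sound algorithm, with any number of processors, there is a feasible system of $n$ constraints, whose graph is a path, that is never declared feasible in fewer than $\log(n-1)$ steps.*

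*Proof:* Let $q=n-1$. For positive $a_1,\dots,a_q$, the system

$$x_1\ge a_1,\qquad x_i\ge a_ix_{i-1}\quad(2\le i\le q),\qquad x_q\le1$$

is feasible if and only if $\prod a_i\le1$. If $2^T<q$, every expression omits some $a_i$. Any $q-1$ coordinates parametrize the surface $\prod a_i=1$. So there is a point of this surface at which none of the finitely many nonzero numerators and denominators vanishes. All runs of $T$ steps are unchanged in a neighborhood of this point, and the neighborhood contains infeasible inputs. ∎

The same argument applies to the surface $\sum c_i=0$. It shows that an error-free algorithm needs $\Omega(\log n)$ steps to decide whether $\sum c_iy_i$ is bounded below subject to $x\ge0$ and $y_i=x$ for all $i$. Here the graph is a star, so Theorems 3.6 and 3.7 cannot hold for arbitrary objectives.

### 4.2 Graphs without edges

Fix a sound algorithm with $P\le Cn$ processors, where $C$ is constant and $n$ is large. Put

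$$T=\lfloor\tfrac13\log^* n\rfloor,\qquad m=2^{4^T},\qquad \omega=m!,\qquad N=\lfloor n/(2m)\rfloor .$$

Define $K_0=\omega$ and $K_{t+1}=2^{K_t^2}$. Then $\log^*K_{T+2}\le2T+\log^*T+O(1)$, so

$$K_{T+2}\le\log n. \tag{1}$$

Also $P/N\le4Cm$.

**The inputs**

There are $N$ variables. The variable $y_i$ must lie in $m$ intervals:

$$l_{ij}\le y_i\le u_{ij}\qquad(j=1,\dots,m).$$

Copies of $y_1\ge0$ bring the number of constraints up to $n$. The $2mN$ endpoints take the distinct values $z^{D^\nu}$, $\nu=1,\dots,2mN$, and those of $y_i$ use the $i$-th group of $2m$ consecutive values.

Choose $D$ larger than all degrees in our finitely many expressions, and then choose $z$ sufficiently large. The sign of each numerator and denominator is now that of its lexicographically leading term. Hence *the outcome of a test depends only on the relative order of the endpoints that occur in it.*

We use inputs in which the $m$ intervals of each variable are nested. These inputs are feasible. The order of nesting is the *type* of the variable, and there are $\omega$ possible types.

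Fix the random bits of the algorithm. A variable is *unsettled* if no test in the first $T$ steps involves endpoints of both of its two innermost intervals.

**Proposition 4.2.** *If some variable is unsettled, the input is not declared feasible within $T$ steps.*

*Proof:* Redistribute the four values of the two innermost intervals so that these intervals become disjoint. The system is now infeasible. The relative order of the endpoints in every test is unchanged, so the first $T$ steps of the run are unchanged. ∎

**A worst-case choice of types**

**Proposition 4.3.** *Prescribe the types of at most $N/2$ variables. The remaining types can be chosen so that at least $N/4$ variables are unsettled.*

*Proof:* We run Valiant's adversary [19] on all remaining variables at once. Each has a set of *candidate* intervals, initially all $m$. Its other intervals have a fixed order and contain the candidates. We maintain that no test so far has involved two candidates of one variable. The outcomes of these tests are then determined, and hence so are the tests of the next step.

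Join two candidates of a variable if they occur together in one of the next tests. This creates at most $4^TP$ edges. At most $N/(4T)$ variables receive more than $E=4T\cdot4^TP/N$ edges. We abandon these variables, completing their types arbitrarily.

Any other variable with $s$ candidates has, by Turán's theorem, an independent set of at least

$$\frac{s^2}{2E+s}\ge\frac{s^2}{Bm},\qquad\text{where } B=32CT4^T+1,$$

candidates. Keep these, and order the discarded ones arbitrarily. For large $n$ we have $B\le2^{2^T}$. So after $T$ steps, a variable that was never abandoned has at least $mB^{1-2^T}\ge2$ candidates. It is unsettled however they are ordered. At most $N/4$ variables were abandoned. ∎

**Limiting the dependence**

Now let the types be independent and uniformly distributed. We reveal some of them adaptively. Given what has been revealed, the *hidden* types remain independent and uniform. The *state* of a processor or cell consists of its discrete data and its formal expressions. Initially, no state depends on the types.

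**Proposition 4.4.** *One can reveal an expected number of at most $N/T$ types so that, for every $t\le T$, each state after step $t$ is determined by a set of at most $K_t$ hidden types.*

*Proof:* Suppose this holds after step $t$. Write $K=K_t$ and $A=\omega^K$. Each processor has at most $A$ possible states. Its next state is determined by its present one, by at most $A$ cells that it might read, and by at most $2^TA$ types that might occur in its test.

Call a cell *crowded* if more than $M=T^2A^2KP/N$ processors might write into it in the next step. There are at most $PA/M$ crowded cells. Any other cell will depend on at most $(M+1)K$ types.

Treat the crowded cells one at a time. Take the lowest-numbered processor that can still write into the cell, and reveal the at most $K$ types that determine its state. With conditional probability at least $1/A$ it does write there, and then the new state of the cell is known. Otherwise repeat. If no possible writer remains, the cell keeps its old state.

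The expected number of types revealed for one cell is at most $AK$. For the whole step it is at most $PA^2K/M=N/T^2$. Since $K\ge\omega$ and $n$ is large, both $K+AK+2^TA$ and $(M+1)K$ are at most $2^{K^2}$. ∎

The remaining point is that small pieces of the worst-case input must appear somewhere in a random one.

**Theorem 4.5.** *For every sound algorithm with $O(n)$ processors and all large $n$, there is a feasible system of $n$ constraints, each involving one variable, that is declared feasible within $\frac13\log^* n$ steps with probability only $o(1)$.*

*Proof:* Fix the random bits and apply Proposition 4.4. With probability at least $1-4/T$, at most $N/4$ types are revealed. Assume that this happens, and put $K=K_T$ and $K'=K_{T+1}$.

A pair consisting of a processor and a step *watches* $y_i$ if, in one of its possible states, the processor tests an endpoint of $y_i$ at that step. A pair watches at most $2^T\omega^K$ variables. So all but $N/8$ of the variables are watched by at most $8T2^T\omega^KP/N$ pairs. Call these variables *quiet*.

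Whether a quiet $y_i$ is unsettled depends only on its own type and the states of its watchers. It is therefore determined by a set $D_i$ of at most $K'$ hidden types.

Reveal also every type that belongs to more than $4K'$ of the sets $D_i$, and delete it from them. There are at most $N/4$ such types, so at most $N/2$ have been revealed in all. By Proposition 4.3, at least $N/8$ quiet variables have a positive conditional probability of being unsettled. For each of them, this probability is at least $\omega^{-K'}$, which is at least $1/\log n$ by (1).

Each $D_i$ now meets at most $4K'^2$ others. So we can choose $N/(8(4K'^2+1))=\Omega(n/\log^3n)$ of these variables with pairwise disjoint sets $D_i$. The events that they are unsettled are independent. The probability that none occurs is $e^{-\Omega(n/\log^4n)}$.

By Proposition 4.2, the random input is declared feasible within $T$ steps with probability at most $4/T+e^{-\Omega(n/\log^4n)}$. This holds for every choice of the random bits, and averaging gives the required input. ∎

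### 4.3 The classification

**Theorem 4.6.** *Let $\mathcal G$ be a class of graphs closed under taking subgraphs. In the model of Section 2.1, consider error-free algorithms with $O(n)$ processors that decide the feasibility of $n$ inequalities whose graph belongs to $\mathcal G$.*

(i) *If the graphs in $\mathcal G$ have a bounded number of vertices, then constant time suffices almost surely.*

(ii) *If they have an unbounded number of vertices but bounded treedepth, then $O(\log^* n)$ time suffices almost surely, and $\Omega(\log^* n)$ expected time is necessary.*

(iii) *If they have unbounded treedepth, then $\Omega(\log n)$ time is necessary, even with arbitrarily many processors.*

*With $O(n^{1+\epsilon})$ processors, for any fixed $\epsilon>0$, constant time is attainable almost surely if and only if $\mathcal G$ has bounded treedepth.*

*Proof:* Part (i) is the theorem of Alon and Megiddo [1]. In case (ii), the class contains all graphs without edges, so Theorems 3.6 and 4.5 apply. In case (iii), it contains all paths, so Proposition 4.1 applies. The last assertion follows from (iii) and Theorem 3.7. ∎

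**Remarks**

Theorem 4.5 shows that the constant time of [1] is lost when many independent programs must be solved together on a linear number of processors, even if each has one variable. Theorem 3.6 shows that linking such programs through a bounded number of stages costs only a further constant factor.

The constants in Section 3 grow very rapidly with the treedepth, and we have not tried to reduce them. We do not know whether an arbitrary objective can be minimized at bounded treedepth in $O(\log n)$ time with $O(n)$ processors.

## 5. Appendix

We use the following forms of the bounds of Chernoff and Hoeffding [13].

**Proposition 5.1.**

(i) *A sum of independent $(0,1)$-variables whose mean is at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.*

(ii) *A sum of at most $n$ independent variables with values in $[0,2n^{1/4}]$ exceeds its mean by more than $n$ with probability at most $e^{-\sqrt n/2}$.*

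The following results on semisorting and processor allocation are due to Bast and Hagerup [3]. They are the only parts of our algorithm that take more than constant time on $O(n)$ processors.

**Proposition 5.2.** *A probabilistic CRCW PRAM with $O(n/\log^* n)$ processors performs each of the following tasks in $O(\log^* n)$ time, with probability at least $1-2^{-n^\epsilon}$ for some $\epsilon>0$.*

(i) *Given $n$ items with keys in $\{1,\dots,n\}$, place them in an array of length $O(n)$ so that no item lies between two items that share a different key.*

(ii) *Given $n$ nonnegative integers $x_i$ with sum $O(n)$, assign to them disjoint intervals of lengths $x_i$ in an array of length $O(n)$, and mark each cell with its owner.*
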